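# The Optimal Distortion of Ranking a Common Group by Marginal Values in Submodular Participatory Budgeting Is $\Theta(m^{2/3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In submodular participatory budgeting, a planner chooses among $m$ projects that may substitute for one another. Yuan and Tang proposed a ballot for this setting: the planner draws one random group of projects, and every voter ranks that group greedily by marginal value. They proved distortion $O(\sqrt m\log m/(1-c))$ for utilities of curvature $c$, which gives no guarantee at $c=1$.

We determine how far this bound can be improved by any choice of the common group and any randomized aggregation rule. For normalized monotone submodular utilities and arbitrary costs, the optimal distortion is $\Theta(m^{2/3})$. For curvature at most $c$, it is $\Theta(\min\{\sqrt{m/(1-c)},m^{2/3}\})$ when every project costs the whole budget, and at most $O(\sqrt{\log m})$ times larger for arbitrary costs. In contrast, complete rankings by stand-alone value achieve distortion $O(\sqrt{m\log m})$ at every curvature.

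## 1. Introduction

Participatory budgeting lets residents decide which public projects receive a limited budget. Residents submit simple ballots, and an aggregation rule turns these into a feasible set of projects. The welfare lost in this process is measured by *distortion*, the worst-case ratio of optimal welfare to achieved welfare (Procaccia and Rosenschein 2006). Benadè et al. (2021) used distortion to compare ballot formats under additive utilities.

Yuan and Tang (2024) extended the comparison to monotone submodular utilities and introduced a new format, *group based ranking-by-marginal-values*. The planner draws a group of alternatives, and each voter repeatedly names the member of the group that adds most to those she has already named. Their group is a random cost class. They suggested, in their Remark 2, that ranking such a group may give lower distortion than ranking everything.

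Their bound for this format is the same as their bound for ordinary rankings by value, and both diverge as the curvature tends to one. This leaves three questions. Is the dependence on curvature necessary? How much can a well-chosen group help? Are marginal values better to rank by than stand-alone values?

### 1.1 Our Model and Contributions

We keep the model of Yuan and Tang, but allow any distribution over groups and any randomized aggregation rule, with no limit on computation. Write $\kappa=1/(1-c)\in[1,\infty]$. In every row below, their bound is $O(\kappa\sqrt m\log m)$. The only earlier lower bound we know of is $\Omega(\sqrt m)$, from the additive case.

| Ballot (arbitrary costs) | Lower bound | Upper bound |
|---|---|---|
| Marginal values, best common group | $\Omega(\min\{\sqrt{\kappa m},m^{2/3}\})$ | $O(\min\{\sqrt{\kappa m\log m},m^{2/3}\})$ |
| Marginal values, random cost class | $\Omega(\min\{\sqrt{\kappa m},m\})$ | $O(\min\{\sqrt{\kappa m}\log m,m\})$ |
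| Values, random cost class | $\Omega(\sqrt m)$ (known) | $O(\sqrt m\log m)$ |
| Values, all alternatives | $\Omega(\sqrt m)$ (known) | $O(\sqrt{m\log m})$ |

Our main result is the first lower bound (Theorem 1). It is tight up to a constant when $\kappa\ge m^{1/3}$, and for every $\kappa$ when all costs equal the budget. A small group probably omits the best project. A large group probably contains a personal substitute for it, which a voter names first, erasing the project's marginal value. The difficulty is that a few voters have no substitute even in a fairly large group, and their ballots could identify the project. We hide them among noise that works for all group sizes at once.

The matching $O(m^{2/3})$ mechanism (Theorem 2) asks voters to rank a sparse random sample of a cost class. Sampling is essential: at $c=1$, ranking a whole cost class, or all alternatives, is asymptotically no better than funding one project at random.

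For ranking-by-values, the curvature factor can be removed altogether (Theorem 3). Thus, for general submodular utilities, ranking by marginal value is polynomially worse than ranking by stand-alone value. A polynomial gap remains, in the worst case over the number of voters, even if each voter receives her own nonadaptively chosen group (Theorem 4).

### 1.2 Additional Related Work

For a single winner and unit-sum utilities, Boutilier et al. (2015) proved the $\Omega(\sqrt m)$ lower bound by hiding a few enthusiastic voters among nearly indifferent ones. Our constructions start from that idea. Ebadian et al. (2024) matched the bound using the stable lotteries of Cheng et al. (2020). We use these lotteries, and we adapt the minimax argument of Ebadian et al. for proportional fairness to costs. For additive participatory budgeting, Benadè et al. (2021) used cost classes to obtain $O(\sqrt m\log m)$ from rankings, and Bhaskar et al. (2018) obtained this bound truthfully.

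Committees valued by their best member form a submodular special case, studied with rankings by Caragiannis et al. (2017) and Borodin et al. (2022), and with threshold approvals by Latifian et al. (2026). Mandal et al. (2019) elicit preferences on random subsets to save communication. The exponent $2/3$ also appears in the lower bound of Filos-Ratsikas and Miltersen (2014), where it is caused by truthfulness. We impose no incentive constraint.

Three further techniques come from elsewhere. Controlling curvature by adding an additive function to a hard submodular function is standard (Iyer et al. 2013). Marginal contributions to a random set are used in optimization from samples (Balkanski et al. 2016). Hiding a bounded shift with exponentially distributed noise is the basic device of differential privacy (Dwork et al. 2006).

## 2. Preliminaries: Submodular Function and Curvature

All set functions vanish on the empty set. Write $f(a)=f(\{a\})$ and $f(a\mid S)=f(S\cup\{a\})-f(S)$. A monotone function $f$ is *submodular* if $f(a\mid S)$ does not increase as $S$ grows. It has *curvature at most $c$* if $f(a\mid S)\ge(1-c)f(a)$ whenever $a\notin S$. The case $c=1$ imposes no restriction.

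We use a standard sampling fact (cf. Feige et al. 2011).

**Lemma 1.** *Let $f$ be monotone submodular. If a random set $R$ contains each element of $U$ with probability at least $p$, then $\mathbb E f(R)\ge pf(U)$.*

*Proof:* Order $U$, and let $\Delta_a$ be the marginal value of $a$ over its predecessors. Then $f(R)\ge\sum_{a\in R\cap U}\Delta_a$ and $\sum_{a\in U}\Delta_a=f(U)$. Take expectations. $\square$

## 3. The Model

There are $n$ voters and a set $A$ of $m\ge2$ alternatives. Alternative $a$ costs $\gamma_a\in(0,1]$, and $S$ is *feasible* if $\gamma(S)=\sum_{a\in S}\gamma_a\le1$. We say that costs are *unit* if all equal $1$.

Voter $i$ has a monotone submodular utility $f_i$ of curvature at most $c$, normalized so that $f_i(A)=1$. Welfare is $\mathsf{sw}(S)=\sum_if_i(S)$, and $F=\mathsf{sw}/n$ is average welfare. Let $S^*$ be an optimal feasible set.

A ballot is a ranking of a group $G\subseteq A$. We write $b\succeq_i a$ if voter $i$ ranks $b$ before $a$, or $b=a$.

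### 3.1 Group based Ranking-by-Marginal-Values

Having ranked a set $S$, voter $i$ next names an $a\in G\setminus S$ that maximizes $f_i(a\mid S)$. Our upper bounds allow arbitrary tie-breaking, and our constructions have no ties.

**Lemma 2.** *In such a ranking, $b\succeq_i a$ implies $f_i(b)\ge f_i(a\mid G\setminus\{a\})\ge(1-c)f_i(a)$.*

*Proof:* Let $P$ be the set ranked before $b$, so $P\subseteq G\setminus\{a\}$. Then $f_i(b)\ge f_i(b\mid P)\ge f_i(a\mid P)\ge f_i(a\mid G\setminus\{a\})$. Now apply the curvature bound. $\square$

### 3.2 Group based Ranking-by-Values

Here voter $i$ ranks $G$ in nonincreasing order of $f_i(a)$.

### 3.3 Problem Formulation

A *mechanism* knows $n$, $c$ and the costs. It draws a group $G$ from any distribution, and all voters rank this same group. It then funds a random feasible subset of $A$, which need not lie in $G$.

Its *distortion* is the supremum of
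$$\frac{F(S^*)}{\mathbb E[F(\text{funded set})]}$$
over $n$, costs, utilities and tie-breaking. As in the analysis of Yuan and Tang, utilities are fixed before $G$ is drawn, and the expectation includes that draw. By Lemma 1, a uniformly random alternative has expected average welfare at least $1/m$. Distortion $m$ is therefore always achievable.

A mechanism is *cost-based* if its group never separates two alternatives of equal cost. Examples are $G=A$ and the choice of Yuan and Tang, a uniformly random one of $O(\log m)$ cost classes.

## 4. Distortion Analysis

### 4.1 Ranking-by-Marginal-Values: The Lower Bound

Throughout this subsection costs are unit, so we may assume that the mechanism returns one alternative $\hat a$. Fix an order of $A$ and call it *alphabetical*.

We first show that nearly indifferent voters can imitate any greedy behavior.

**Lemma 3.** *For every set function $\psi$ on $A$, there is a normalized monotone submodular $f$ of curvature at most $1/4$ such that $f(a)\le2/m$ for all $a$, and $f$ and $\psi$ have the same greedy rankings on every group.*

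*Proof:* Let $g(S)=|S|-|S|^2/(8m)+\varepsilon\psi(S)$. For $a\notin S$,
$$g(a\mid S)=1-\frac{2|S|+1}{8m}+\varepsilon\psi(a\mid S).$$
For small $\varepsilon>0$, these marginals lie in $(3/4,1)$ and decrease as $S$ grows. At each $S$ they order the alternatives as $\psi$ does. Take $f=g/g(A)$. $\square$

We call $f$ an *indifferent copy* of $\psi$.

**Parameters.** Take integers $h,d$ and define $K,N$ so that
$$2\le h\le\min\{\kappa-1,m/16\},\qquad K=\lceil\sqrt{m/h}\rceil,\qquad N=Kh,\qquad 1\le d\le\min\{h,K\}.$$
Then $\sqrt{mh}\le N\le2\sqrt{mh}\le m/2$ and $KN\ge m$. Also $c\ge2/3$, so indifferent copies are admissible utilities.

**The hidden state.** Draw the following objects.

- A uniformly random $N$-subset $B$ of $A$, and a uniformly random $a^*\in B$.
- An independent number $\xi$, uniform on $[0,1/4]$. Put $w=\xi/(2K)$.
- For each level $\ell=0,\dots,m$, an independent Poisson number of *blocs*, with mean $K2^\ell$. Each bloc independently receives a uniformly random order $\sigma$ of $B$ and an exponential weight with mean $\tau_\ell=4^{-\ell}/(8K)$.

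The expected total weight of all blocs is below $1/4$. We condition on the event $\mathcal E$ that it is at most $1/2$. This event has probability at least $1/2$ and is independent of $(B,a^*,\xi)$.

**The voters.** Given the hidden state, draw $n=m^3$ voters independently. Each draws a uniformly random order $\pi$ of $B$ and a uniformly random $d$-subset $D$ of $A\setminus B$. Independently of these, she is *regular* with probability $1/2$, joins each bloc with probability equal to its weight, and is otherwise a *filler*.

A regular voter with $a^*$ among the first $h$ elements of $\pi$ becomes a *supporter* with probability $\xi$. All other regular voters are *imitators*. Thus a voter is a supporter with probability $w$.

Let $L(\pi)$ list $B$ according to $\pi$, followed by $A\setminus B$ alphabetically. Let $L(D,\pi)$ be the same list with $D$ moved to the front, in alphabetical order. We choose utilities that produce the following ballots on every group $G$, with all lists restricted to $G$.

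| Voter | If $D\cap G\ne\emptyset$ | If $D\cap G=\emptyset$ |
|---|---|---|
| Supporter | $L(D,\pi)$ | $L(\pi)$, with $a^*$ moved first if $a^*\in G$ |
| Imitator | $L(D,\pi)$ | alphabetical |
| Member of a bloc with order $\sigma$ | $L(\pi)$, with the $\sigma$-first element of $B\cap G$, if any, moved first | the same |
| Filler | alphabetical | alphabetical |

For a supporter, take an additive function $v$ that decreases strictly along $L(D,\pi)$. Its values lie in $(1/h,2/h)$ on the first $d+h$ positions and in $(0,1/m)$ afterwards. Her utility is $g/g(A)$, where
$$g(S)=\mathbb 1\big[S\cap(D\cup\{a^*\})\ne\emptyset\big]+v(S).$$
This function is monotone submodular, and $1\le g(A)\le6$. For $a\in D\cup\{a^*\}$ and $a\notin S$, we have $g(a\mid S)\ge v(a)\ge g(a)/(h+1)$. All other alternatives have constant marginals. Hence the curvature is at most $c$.

If $G$ meets $D\cup\{a^*\}$, she first names the element of this intersection with the largest $v$. All her other choices follow $v$. This gives the first row.

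All other voters have indifferent copies. For a list $L$, let $v_L$ be a positive additive function of total value $1$ that decreases strictly along $L$. Let $v_0$ correspond to the alphabetical list. The remaining rows come from the following functions $\psi$.

- **Imitator:** $1+v_{L(D,\pi)}(S)$ if $S$ meets $D$, and $v_0(S)$ otherwise.
- **Bloc member:** $v_{L(\sigma)}(S)$ if $|S|\le1$, and $v_{L(\pi)}(S)$ otherwise.
- **Filler:** $v_0(S)$.

On this random profile, a good mechanism must find $a^*$.

**Lemma 4.** *Every mechanism has distortion at least $\big(384K/m+12\Pr[\hat a=a^*]\big)^{-1}$.*

*Proof:* Let $\bar f(a)$ be one voter's expected utility for $a$, given the hidden state. Voters other than supporters have utility at most $2/m$ for each alternative.

A supporter has a given $a\in B\setminus\{a^*\}$ among the first $h$ elements of $\pi$ with probability $(h-1)/(N-1)\le h/N$. Her expected utility for it is therefore at most $2/N+1/m$. She has a given $a\notin B$ in $D$ with probability at most $2d/m$, so her expected utility for it is at most $2d/m+1/m$. Since $w\le1/(8K)$, $KN\ge m$ and $d\le K$,
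$$\bar f(a)\le\frac3m\quad(a\ne a^*),\qquad \frac w6\le\bar f(a^*)\le\frac2m+\frac1{8K}.$$

Given the state, $F(a)$ is an average of $n$ independent variables in $[0,1]$. Bounding the maximum by the Euclidean norm gives
$$\mathbb E\max_a|F(a)-\bar f(a)|\le\sqrt{m/n}=1/m.$$
Consequently,
$$\mathbb EF(\hat a)\le\frac4m+\frac{\Pr[\hat a=a^*]}{8K},\qquad \mathbb EF(a^*)\ge\frac{\mathbb Ew}6=\frac1{96K}.$$
A distortion guarantee holds for each profile, so it also bounds $\mathbb EF(a^*)/\mathbb EF(\hat a)$. $\square$

The next lemma says that the weights of the blocs can absorb a small signal.

**Lemma 5.** *Let $Y=E_1+\dots+E_J$, where $J$ is Poisson with mean $\theta>0$ and the $E_j$ are exponential with mean $\tau$. Let $x$ be uniform on $[0,\tau']$, where $\tau/4\le\tau'\le\tau$. If all these variables are independent, then for every measurable $\varphi\ge0$,*
$$\mathbb E\varphi(Y+x)\le e\,(1+4/\theta)\,\mathbb E\varphi(Y).$$

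*Proof:* For fixed $u\in[0,\tau]$, the density of $E_1+u$ is at most $e$ times that of $E_1$. Conditioning on everything except $E_1$ gives
$$\mathbb E[\varphi(Y+x);J\ge1]\le e\,\mathbb E\varphi(Y).$$
The density of $x$ is at most $4e$ times that of $E_1$. Hence
$$\mathbb E[\varphi(Y+x);J=0]\le4e\cdot e^{-\theta}\,\mathbb E\varphi(E_1)=\frac{4e}\theta\,\mathbb E[\varphi(Y);J=1].$$
Add the two bounds. $\square$

**Lemma 6.** *If $d=h$, every mechanism satisfies $\Pr[\hat a=a^*]\le100/N$. For cost-based mechanisms, this holds for every admissible $d$.*

*Proof:* The mechanism's random choices are independent of the profile, so fix them. Now $G$ is fixed and $\hat a$ is a function of the ballots. Let $s=|G|$.

*Step 1: $a^*$ outside the group.* Apply a permutation of $A\setminus G$ to $B$, $a^*$ and all the $\sigma$, $\pi$ and $D$. This preserves their joint law and changes no ballot in the table. Given $a^*\notin G$, the alternative $a^*$ is therefore uniform on $A\setminus G$ and independent of the ballots. Thus
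$$\Pr[\hat a=a^*,\ a^*\notin G]\le1/m.\tag{1}$$

*Step 2: the ballots when $a^*$ is in the group.* Fix $B$ with $C=B\cap G\ne\emptyset$, and let $q=\Pr[D\cap G=\emptyset\mid B]$. Define the following laws on ballots, which depend only on $B$ and $G$.

- $\mu$ is the law of $L(D,\pi)$ restricted to $G$, given $D\cap G\ne\emptyset$. It is arbitrary if $q=1$.
- For $a\in C$, the law $\nu_a$ puts $a$ first, then $C\setminus\{a\}$ in uniformly random order, then $G\setminus B$ alphabetically.
- $\delta$ is the point mass on the alphabetical ballot.

Suppose $a^*\in C$. Regular voters with $D\cap G\ne\emptyset$ vote alike whether or not they are supporters, and together they contribute $\frac{1-q}2\mu$. The position of $a^*$ in $\pi$ is independent of the relative order of the other elements. So supporters with $D\cap G=\emptyset$ contribute $qw\,\nu_{a^*}$.

Let $Y_a$ be the total weight of the blocs whose first element within $C$ is $a$. Their members contribute $Y_a\nu_a$. Everyone else votes alphabetically. Hence, given the state, the ballots are independent with law
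$$\mu_z=\frac{1-q}2\,\mu+\sum_{a\in C}z_a\nu_a+\Big(\frac{1+q}2-\sum_{a\in C}z_a\Big)\delta,\qquad z=Y+qw\,\mathbf 1_{a^*},$$
where $\mathbf 1_a$ denotes a unit vector.

*Step 3: removing the signal.* For $z\in\mathbb R^C_{\ge0}$, let $\varphi_a(z)$ be the probability that the mechanism returns $a$ on $n$ independent ballots from $\mu_z$. Set $\varphi_a(z)=0$ if $\sum_bz_b>(1+q)/2$. Then $\sum_a\varphi_a(z)\le1$ for all $z$.

Let $\mathbb E_0$ denote expectation given $B$, without conditioning on $\mathcal E$. Since $\Pr[\mathcal E]\ge1/2$,
$$\Pr[\hat a=a^*,\ a^*\in G\mid B]\le\frac2N\sum_{a\in C}\mathbb E_0\,\varphi_a(Y+qw\mathbf 1_a).\tag{2}$$
If $q=0$, this is at most $2/N$. A cost-based mechanism has either $G=\emptyset$, or $G=A$ and $q=0$. Together with (1), this proves the second claim.

If $q>0$, then $q\ge2^{-m}$, so some level $\ell$ satisfies $4^{-\ell-1}<q\le4^{-\ell}$. By Poisson thinning, under $\mathbb E_0$ the level-$\ell$ contribution to $Y_a$ is a sum of exponential variables of mean $\tau_\ell$, whose number is Poisson with mean $K2^\ell/|C|$. It is independent of $w$ and of all other contributions to the vector $Y$.

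The signal $qw$ is uniform on $[0,q/(8K)]$, and $\tau_\ell/4<q/(8K)\le\tau_\ell$. Apply Lemma 5 to each term of (2), conditionally on the other contributions. Using $\sum_a\mathbb E_0\varphi_a(Y)\le1$ and $2^{-\ell}<2\sqrt q$, we obtain
$$\Pr[\hat a=a^*,\ a^*\in G\mid B]\le\frac{2e}N\Big(1+\frac{8|C|\sqrt q}K\Big).\tag{3}$$
This bound also holds when $q=0$ or $C=\emptyset$.

*Step 4: averaging over $B$.* Fix $a\in G$. Given only that $a\in B$, the set $D$ is a uniformly random $d$-subset of $A\setminus\{a\}$. Thus
$$\mathbb E[q\mid a\in B]\le\Big(1-\frac{s-1}{m-1}\Big)^d\le e^{-d(s-1)/m}.$$
By Jensen's inequality,
$$\mathbb E\big[|C|\sqrt q\big]=\sum_{a\in G}\frac Nm\,\mathbb E[\sqrt q\mid a\in B]\le\frac Nm\,s\,e^{-d(s-1)/(2m)}\le\frac Nm\Big(1+\frac{2m}{ed}\Big)\le\frac{2N}d.$$
For $d=h$ the last quantity is $2K$. Now (1) and (3) give $\Pr[\hat a=a^*]\le1/m+34e/N\le100/N$. $\square$

These lemmas yield the main theorem.

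**Theorem 1.** *For every $c\in[0,1]$, every ranking-by-marginal-values mechanism with a common group has distortion $\Omega(\min\{\sqrt{\kappa m},m^{2/3}\})$. If it is cost-based, its distortion is $\Omega(\min\{\sqrt{\kappa m},m\})$. Both bounds hold with unit costs and absolute constants.*

*Proof:* We may assume $m\ge64$. Suppose first that $\kappa\ge3$. For the first claim, take $d=h=\lfloor\min\{\kappa-1,m^{1/3}\}\rfloor$, which is admissible because $K\ge m^{1/3}$. For the second, take $d=1$ and $h=\lfloor\min\{\kappa-1,m/16\}\rfloor$. In both cases $K/m\le2/\sqrt{mh}$ and $N\ge\sqrt{mh}$. Lemmas 4 and 6 give distortion at least $\sqrt{mh}/2000$.

For $\kappa<3$, we use the theorem of Boutilier et al. (2015): every randomized single-winner rule based on complete rankings has distortion $\Omega(\sqrt m)$ for unit-sum utilities. With additive utilities, the restriction of a complete ranking to $G$ is a greedy ranking of $G$. So every mechanism defines such a rule. $\square$

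### 4.2 Ranking-by-Marginal-Values: A Matching Mechanism

We now allow arbitrary costs and make no assumption on curvature. We need the existence of stable lotteries.

**Lemma 7** (Cheng et al. 2020). *Given rankings of a nonempty set $G$ and an integer $M\ge1$, there is a random $X\subseteq G$ with $1\le|X|\le M$ such that, for each $a\in G$, the expected fraction of voters who rank $a$ strictly before all of $X$ is at most $1/M$.*

Put $r=m^{1/3}$, and let $k$ range over the powers of two in $[1,r]$. Define
$$A_k=\Big\{a:\frac1{2k}<\gamma_a\le\frac1k\Big\},\qquad\alpha_k=\max\Big\{\frac1{\sqrt k},\frac kr\Big\},\qquad p_k=\frac1{4r\alpha_k}.$$
Then $p_k\le1/(4k)$, and summing two geometric series gives $\sum_k\alpha_k<6$. Let $k_0$ be the least power of two above $r$. The remaining alternatives form a set $A_0$, and each costs at most $1/k_0$.

Below, "$k$ random members" of a set means a uniformly random $k$-subset, or the whole set if it is smaller. The mechanism chooses among these rules.

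- **Rule A$_k$**, with probability $\alpha_k/14$: Put each member of $A_k$ in $G$ independently with probability $p_k$, and collect the ballots. Draw $X$ from Lemma 7 with $M=k\lceil r\rceil$, taking $X=\emptyset$ if $G=\emptyset$. Fund $k$ random members of $X$.
- **Rule B$_k$**, with probability $\alpha_k/14$: Fund $k$ random members of $A_k$.
- **Rule C**, with probability $1/14$: Fund $k_0$ random members of $A_0$.
- **Rule D**, with the remaining probability, which is at least $1/14$: Fund one random member of $A$.

All outcomes are feasible. Let $U_k,V_k,W_C,W_D$ be the expected average welfare of the respective rules.

**Lemma 8.** *Every feasible $T\subseteq A_k$ satisfies $F(T)\le\alpha_kr^2(16U_k+2V_k)+2\gamma(T)/r$.*

*Proof:* Assume $T\ne\emptyset$, and note that $|T|\le2k\gamma(T)\le2k$. In Rule A$_k$, let $H=G\setminus T$. The events $\{G\cap T=\{a\}\}$, for $a\in T$, are disjoint and independent of $H$. Each has probability
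$$\eta=p_k(1-p_k)^{|T|-1}\ge p_k/2.$$

On the event for $a$, we have $G\setminus\{a\}=H$. By Lemma 2, $f_i(X)\ge f_i(a\mid H)$ unless voter $i$ ranks $a$ strictly before all of $X$. Utilities are at most $1$, so Lemma 7 gives $\mathbb E[F(X)\mid G]\ge F(a\mid H)-1/M$ on this event.

Submodularity and monotonicity give $\sum_{a\in T}F(a\mid H)\ge F(T)-F(G)$. Summing over the events,
$$\mathbb EF(X)\ge\eta\big(F(T)-\mathbb EF(G)-|T|/M\big).$$
Therefore
$$F(T)\le8r\alpha_k\,\mathbb EF(X)+\mathbb EF(G)+2\gamma(T)/r.\tag{4}$$

Lemma 1 gives $\mathbb EF(X)\le\lceil r\rceil U_k\le2rU_k$. To bound $\mathbb EF(G)$, condition on $|G|$ and split $G$ at random into $\lceil|G|/k\rceil$ parts of size at most $k$. Each part is a uniformly random subset of $A_k$ of its size, so its expected value is at most $V_k$. Hence
$$\mathbb EF(G)\le\Big(1+\frac{p_km}k\Big)V_k=\Big(1+\frac{r^2}{4k\alpha_k}\Big)V_k\le2\alpha_kr^2V_k,$$
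where we used $\alpha_k\ge1/r$ and $\alpha_k^2\ge1/k$. Substitute both bounds in (4). $\square$

**Theorem 2.** *For arbitrary costs and normalized monotone submodular utilities, this mechanism has distortion at most $224\,m^{2/3}$.*

*Proof:* Lemma 1 gives $F(A_0)\le r^2W_C$ and $1/r=r^2/m\le r^2W_D$. Apply Lemma 8 to each $S^*\cap A_k$ and use $\gamma(S^*)\le1$:
$$F(S^*)\le F(A_0)+\sum_kF(S^*\cap A_k)\le16r^2\Big(\sum_k\alpha_k(U_k+V_k)+W_C+W_D\Big).$$
The last bracket is at most $14$ times the mechanism's expected average welfare. $\square$

### 4.3 Ranking-by-Values and Bounded Curvature

For $\lambda\ge1$, call ballots *$\lambda$-faithful* if $b\succeq_i a$ implies $f_i(a)\le\lambda f_i(b)$. Rankings by value are $1$-faithful. For $c<1$, rankings by marginal value are $\kappa$-faithful by Lemma 2. One analysis therefore covers both formats.

In the next two lemmas, $G$ is a nonempty ranked set whose members each cost at least $1/m$. Write $P_i(a)=\{b\in G:b\succeq_ia\}$, $x(P)=\sum_{b\in P}x_b$ and $\Lambda=\ln(1+m^2)$. The first lemma is a cost-weighted form of the proportional fairness bound of Ebadian et al. (2024).

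**Lemma 9.** *There is $x\in\mathbb R_{\ge0}^G$ with $\sum_a\gamma_ax_a=1$ such that*
$$\frac1n\sum_i\frac1{x(P_i(a))+1/m}\le\Lambda\gamma_a\qquad\text{for all }a\in G.$$

*Proof:* For $x,z$ in the simplex $\{x\ge0:\sum_a\gamma_ax_a=1\}$, let
$$\Phi(x,z)=\frac1n\sum_i\sum_a\frac{z_a}{x(P_i(a))+1/m}.$$
This function is continuous, convex in $x$ and linear in $z$. When $x=z$, each inner sum is a lower Riemann sum for $\int_0^{z(G)}\frac{dt}{t+1/m}$. Since $z(G)\le m$, we get $\Phi(z,z)\le\Lambda$. By the minimax theorem, some $x$ satisfies $\Phi(x,z)\le\Lambda$ for all $z$. Take $z=\mathbf 1_a/\gamma_a$. $\square$

**Lemma 10.** *Suppose the ballots on $G$ are $\lambda$-faithful. There is a random feasible set $X$, whose law depends only on the ballots and costs, such that with $U=\mathbb EF(X)$,*
$$F(T)\le6\lambda|T|\,U+\sqrt{24\lambda\Lambda\,\gamma(T)\,U}\qquad\text{for all }T\subseteq G.$$

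*Proof:* Take $x$ from Lemma 9 and put $y_a=x_a+1/m$. Let $R$ contain each $a\in G$ independently with probability $1-e^{-y_a/4}$. Then $\mathbb E\gamma(R)\le1/2$.

If $\gamma(R)>2$, set $X=\emptyset$. Otherwise split $R$ into three feasible parts, possibly empty: its longest feasible prefix in a fixed order, the next element, and the rest. Let $X$ be a uniformly random part.

Fix a nonempty $P\subseteq G$. The set $R$ meets $P$ with probability $1-e^{-y(P)/4}\ge y(P)/(4+y(P))$. Condition on the first element of $R\cap P$. The rest of $R$ still has expected cost at most $1/2$, so $\gamma(R)\le2$ with conditional probability at least $1/2$. Hence
$$\Pr[X\cap P\ne\emptyset]\ge\frac16\cdot\frac{y(P)}{4+y(P)}.$$

Let $u_i=\mathbb Ef_i(X)$. Whenever $X$ meets $P_i(a)$, we have $f_i(X)\ge f_i(a)/\lambda$. Thus
$$f_i(a)\le\lambda u_i\Big(6+\frac{24}{x(P_i(a))+1/m}\Big).$$
Put $Z_i=\sum_{a\in T}(x(P_i(a))+1/m)^{-1}$. Subadditivity and normalization give
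$$f_i(T)\le6\lambda|T|u_i+\min\{1,24\lambda u_iZ_i\}\le6\lambda|T|u_i+\sqrt{24\lambda u_iZ_i}.$$
Average over voters and apply Cauchy–Schwarz. By Lemma 9, the average of $Z_i$ is at most $\Lambda\gamma(T)$. $\square$

**Theorem 3.** *For $\lambda$-faithful ballots, the following distortions are achievable:*

1. *$O(\sqrt{\lambda m})$, with unit costs and $G=A$;*
2. *$O(\sqrt{\lambda m\log m})$, with arbitrary costs and $G=A$;*
3. *$O(\sqrt{\lambda m}\log m)$, with arbitrary costs, when $G$ is a uniformly random part of a fixed partition of $A$ into $O(\log m)$ parts.*

*Proof:* If $\lambda>m$, a random alternative suffices. Otherwise let $k=\lceil\sqrt{m/\lambda}\rceil\le m$, so that $\lambda k\le2\sqrt{\lambda m}$ and $m/k\le\sqrt{\lambda m}$. Let $W$ denote the expected average welfare of the mechanism being described.

Part 1 follows the stable lottery argument of Ebadian et al. Draw $X$ from Lemma 7 with $M=k$. With equal probability, fund a random member of $X$ or a random member of $A$. For every $a$, faithfulness and Lemma 1 give
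$$F(a)\le\lambda\,\mathbb EF(X)+1/k\le(2\lambda k+2m/k)W.$$

For parts 2 and 3, let $G$ be uniform over a partition $G_1,\dots,G_g$. Call an alternative *cheap* if it costs at most $1/k$. Use each of these rules with probability $1/3$.

- **Rule A:** Apply Lemma 10 to the members of $G$ that are not cheap, funding nothing if there are none.
- **Rule B:** Fund $k$ random cheap members of $A$.
- **Rule C:** Fund one random member of $A$.

Let $U_t$ be the expected average welfare of Rule A given $G=G_t$, so $\sum_tU_t\le3gW$. By Lemma 1, the set of cheap alternatives has average welfare at most $3mW/k$, and $W\ge1/(3m)$.

Let $T_t$ consist of the members of $S^*\cap G_t$ that are not cheap. Then $|T_t|\le k$ and $\sum_t\gamma(T_t)\le1$. Lemma 10 and Cauchy–Schwarz give
$$F(S^*)\le\frac{3m}kW+18\lambda kgW+\sqrt{72\lambda\Lambda gW}.$$
Since $\sqrt W\le\sqrt{3m}\,W$, the distortion is $O(g\sqrt{\lambda m}+\sqrt{g\lambda m\log m})$. Take $g=1$ or $g=O(\log m)$. $\square$

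Theorems 1–3 together give the following.

**Corollary 1.** *For curvature at most $c$, the optimal distortion of ranking-by-marginal-values with a common group is $\Theta(\min\{\sqrt{\kappa m},m^{2/3}\})$ under unit costs. Under arbitrary costs it is at least this large and at most $O(\min\{\sqrt{\kappa m\log m},m^{2/3}\})$. In particular, it is $\Theta(m^{2/3})$ whenever $c\ge1-m^{-1/3}$.*

**Remark 1.** Part 3 of Theorem 3 uses exactly the ballots of Yuan and Tang. A change of aggregation rule alone therefore replaces their factor $1/(1-c)$ by $1/\sqrt{1-c}$ for marginal values, and by $1$ for values.

**Remark 2.** We can now say when withholding alternatives from greedy ballots helps. For $\kappa\le m^{1/3}$, no distribution over common groups beats the complete ranking by more than $O(\sqrt{\log m})$. At $c=1$, sampling improves the distortion from $\Theta(m)$ to $\Theta(m^{2/3})$, while grouping by cost leaves it at $\Theta(m)$.

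### 4.4 Ranking-by-Marginal-Values with Personal Groups

Finally, let the mechanism give each voter $i$ her own group $G_i$. The groups may be correlated, but all are chosen before any ballot is seen.

We use one standard estimate. Suppose each $X_a$, for $a\in A$, is a sum of independent variables in $[0,1]$ and has mean at most $\mu$. Then $\mathbb Ee^{yX_a}\le\exp(\mu e^y)$, so Jensen's inequality gives
$$\mathbb E\max_aX_a\le(\ln m+\mu e^y)/y\qquad(y>0).\tag{5}$$

**Theorem 4.** *For $c=1$, every ranking-by-marginal-values mechanism with nonadaptive personal groups has distortion $\Omega(m^{3/5}/\log m)$. The instances have unit costs and $\Theta(m^{3/5})$ voters.*

*Proof:* Let $m$ be large and $t=\lceil m^{1/5}\rceil$. Divide $n=t^3$ voters into $t^2$ districts of $t$ voters. District $j$ has an independent, uniformly random order $\sigma_j$ of $A$, with first element $a_j$. Voter $i$ has a set $D_i$ that contains each alternative independently with probability $t^2/m$.

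For $i$ in district $j$, list $D_i$ alphabetically and then the other alternatives according to $\sigma_j$. Let $v_i$ decrease strictly along this list, with values in $(1/2,1)$ on $D_i\cup\{a_j\}$ and in $(0,1/m)$ elsewhere. For sufficiently small $\varepsilon\in(0,1/m)$, put
$$g_i(S)=\max_{a\in S}v_i(a)+\varepsilon v_0(S).$$
Its greedy ballot starts with the first member of $G_i$ on this list and continues alphabetically.

Choose a district $j^*$ uniformly and independently. Its voters have utilities $g_i/g_i(A)$, and every other voter has an indifferent copy of her $g_i$. Then $\mathsf{sw}(a_{j^*})\ge t/4$.

Fix the mechanism's random choices. The ballots do not depend on $j^*$, so averaging over it gives
$$\mathbb E\,\mathsf{sw}(\hat a)\le\frac{4n}m+\frac1{t^2}\,\mathbb E|\{i:\hat a\in D_i\}|+\frac1t\,\mathbb E|\{j:\hat a=a_j\}|.\tag{6}$$
The first term is $O(t^{-2})$. The second is $O(t^{-2}\log m)$, by (5) with $y=1$ and $\mu=t^5/m\le32$.

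For the third term, call $G_i$ *large* if $|G_i|>3m\ln m/t^2$. Except with probability $n/m^3$, every large $G_i$ meets $D_i$. Let $Q_j$ be the union of the groups in district $j$ that are not large. Then $|Q_j|/m\le\beta$, where $\beta=3\ln m/t$.

Reveal all the sets $D_i$ and the restriction of each $\sigma_j$ to $Q_j$. These data determine whether the exceptional event occurs, and outside it they determine $\hat a$. Let $b_j$ be the $\sigma_j$-first element of $Q_j$, if $Q_j$ is nonempty. Given the data, $a_j=b_j$ with probability $|Q_j|/m$, and $a_j$ equals any other given alternative with probability at most $1/m$. Hence
$$\mathbb E|\{j:\hat a=a_j\}|\le\frac{t^2n}{m^3}+\frac{t^2}m+\beta\,\mathbb E\max_aX_a,\qquad X_a=\sum_{j:\,Q_j\ne\emptyset}\frac{|Q_j|}{\beta m}\,\mathbb 1[b_j=a].$$
Each $b_j$ is uniform on $Q_j$, independently across districts. So $\mathbb EX_a\le t^2/(\beta m)\le1/t$, and (5) with $y=\ln t$ gives $\mathbb E\max_aX_a=O(1)$.

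The right side of (6) is therefore $O(t^{-2}\log m)$, and the distortion is $\Omega(t^3/\log m)$. $\square$

## 5. Conclusion

For general monotone submodular utilities, greedy rankings of one common random group have optimal distortion $\Theta(m^{2/3})$. Complete rankings by stand-alone value achieve $O(\sqrt{m\log m})$. The dependence on curvature is thus unavoidable for marginal values and unnecessary for stand-alone values.

Two gaps remain for marginal values. With arbitrary costs and $1/(1-c)<m^{1/3}$, our bounds differ by a factor of at most $O(\sqrt{\log m})$. With personal groups and $c=1$, the optimal exponent lies between $3/5$ and $2/3$. It would also be useful to know how many groups each voter must rank before greedy ballots match rankings by value.
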